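# The Price of Keeping a Separator Low-Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear classifiers of $n\times m$ arrays are often constrained to have low rank. The usual justification is that separators of rank $k$ have a much smaller VC-dimension than general hyperplanes. We ask what it costs to impose the constraint on the learner's output, in the favorable case where the data really has a separator of rank $k$.

We first show that the best worst-case error of a learner that returns a rank-$k$ separator is $\Theta(k(n+m)\log N/N)$, for every sample size $N$ beyond a fixed polynomial in the dimensions. The rank-$k$ SVM is therefore optimal among such learners. Yet for large $N$ all of them are outperformed by the ordinary SVM, which ignores the rank and has error $O(nm/N)$.

Extra rank does not help. The same rate holds for any nontrivial bound on the output rank up to $0.99\max(n,m)$, and a factor $\log N$ remains even if the target has rank one and the output is only required to be rank deficient. The proof constructs a small system of linear inequalities in which one linear dependence among the rows forces many variables to take nearly discrete values.

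## 1. Introduction

An image is a matrix $X\in\mathbb R^{n\times m}$, and a linear decision rule for images has the form $\operatorname{sign}(\langle W,X\rangle+b)$, where $\langle W,X\rangle=tr(W^\top X)$. We assume throughout that $n\le m$. Wolf, Jhuang and Hazan [13] proposed restricting $W$ to have rank at most $k$. They bounded the VC-dimension of the resulting class $\mathcal H_k$ and added the rank constraint to the SVM problem.

Rank plays two roles in this proposal. It is an assumption about the data, and it is a constraint on the classifier that is returned. The VC-dimension shows that the assumption is valuable, but it does not tell us whether the constraint is a good way to use it.

In this work we separate the two roles. The data has a separator of rank $k$, and the learner may return any separator of rank at most $r$. For $r=k$, VC theory gives an error of order $\log N/N$ from $N$ examples. For $r=n$, the ordinary SVM gives an error of order $1/N$. *How large must $r$ be for the logarithm to disappear?*

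One might expect a small multiple of $k$ to suffice. The standard way to remove the logarithm is to let several classifiers vote, and the linear analogue of a vote, a sum of a few separators, still has low rank. We prove that nothing short of full rank suffices. Moreover, over almost the whole range of $r$, extra rank improves the error by at most a constant factor. Table 1 summarizes the situation.

| Allowed output | Best worst-case error | Source |
|---|---|---|
| any classifier | $O(km/N)$ | [5, 6] |
| any hyperplane | $O(nm/N)$ | [3, 11] |
| rank at most $r$, where $k\le r<n$ and $r-k\le0.99m$ | $\Theta(km\log N/N)$ | Theorem 2 |
| rank at most $n-1$ | $\Theta_{n,m}(\log N/N)$ | Theorem 2 |

Table 1. *Learning a separator of rank $k<n$ from $N\ge10^4m^5$ examples. Constants are absolute, except in the last row.*

### 1.1. Related Work

Wolf *et al.* [13] derive from Warren's theorem [12] a bound of $k(n+m)\log(k(n+m))$ on the VC-dimension of $\mathcal H_k$. Khavari and Rabusseau [8] show that the correct order is $k(n+m)$, and they treat general tensor networks. For learners that return a low-rank matrix, these results leave a gap between $km/N$ and $km\log N/N$.

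Haussler *et al.* [6] and Hanneke [5] show that every class of VC-dimension $d$ can be learned with error $O(d/N)$, in expectation and with high probability respectively. Their predictors are in general not hyperplanes.

The closest work is by Bousquet *et al.* [3], who study *proper* learners, whose output belongs to the target class. They prove that the ordinary SVM is an optimal learner of halfspaces. They also show that when a Helly-type parameter of a class is infinite, proper learning to error $\varepsilon$ needs $\Omega(\varepsilon^{-1}\log\varepsilon^{-1})$ examples along some sequence $\varepsilon\to0$. That general bound has no factor $d$ in front of the logarithm, although specially constructed classes attain one. Our bound has the full factor $km$, holds at every large sample size, and applies to learners whose output class is much larger than the target class. Its probabilistic part (Sec. 3) follows the coupon-collector argument of [3] and of Daniely and Shalev-Shwartz [4]. The new part is the construction in Sec. 4.

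That construction draws on two older ideas. Pardalos and Vavasis [10] and Matsui [9] use a single non-convex quadratic with rapidly growing coefficients to enforce many discrete choices in NP-hardness proofs. Claim 2 is a device of this kind, with a layered form in the spirit of Ben-Tal and Nemirovski [1]. Claim 3 is an elementary variant of the known fact that strongly dominant $2\times2$ minors force a positive determinant; see Katkova and Vishnyakova [7].

## 2. Error rate of a low-rank learner

We set $\operatorname{sign}(0)=1$ and $[Q]=\{1,\dots,Q\}$. A distribution $D$ on $\mathbb R^{n\times m}\times\{-1,1\}$ is *rank-$k$ separable* if there are $W$ and $b$, with $rank(W)\le k$, such that $y(\langle W,X\rangle+b)>0$ almost surely. The error of a classifier is the probability that it mislabels an example drawn from $D$.

**Problem 1 (Learning rank $k$ with rank $r$).** *A rank-$r$ learner is a possibly randomized map from $N$ examples to a classifier in $\mathcal H_r$. Determine*

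$$\mathcal E_N(k,r)=\inf_{\mathcal A}\ \sup_D\ \mathbb E_{S\sim D^N}\big[\mathrm{err}_D(\mathcal A(S))\big],$$

*where $\mathcal A$ ranges over rank-$r$ learners and $D$ over rank-$k$ separable distributions.*

The learner has unlimited running time and need not fit the training data. We use the following known bounds.

**Theorem 1 (Blumer *et al.* [2]; Vapnik and Chervonenkis [11]).** *Let $N\ge2$. If the labels are given by a member of a class of VC-dimension $d$, then any learner that returns a member of the class consistent with the sample has expected error $O(d\ln N/N)$. On any linearly separable distribution in $\mathbb R^p$, the hard-margin SVM has expected error $O(p/N)$.*

Our main result is the following.

**Theorem 2 (Error rate of rank-$r$ learners).** *There are absolute constants $c,C>0$ such that for all $1\le k\le r<n\le m$ and all $N\ge10^4m^5$,*

$$c\left(1-\frac{r-k}{m}\right)^2\frac{km\ln N}{N}\ \le\ \mathcal E_N(k,r)\ \le\ C\,\frac{km\ln N}{N}.\tag{1}$$

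*The upper bound is attained by the hard-margin rank-$k$ SVM.*

The two sides agree up to an absolute constant whenever $r-k\le0.99m$. This covers $r=k$ for all shapes and ranks, and it covers every $r<n$ when $m\ge1.1n$.

The upper bound is standard. The class $\mathcal H_k$ is defined by polynomials of degree two in $p=k(n+m)+1$ variables. By Warren's theorem [12], a shattered set of size $d\ge p$ satisfies $2^d\le(8ed/p)^p$. Hence $d=O(km)$, and Theorem 1 applies. The next two sections prove the lower bound.

## 3. Guards and probes

A *test* is a linear functional $f(W)=\langle W,Z\rangle$. The matrix $W$ *passes* the test if $f(W)>0$, and otherwise it *fails*. With each test we associate the two examples $(Z,1)$ and $(-Z,-1)$. If $W$ passes, it labels both correctly with offset $0$. If $W$ fails, it mislabels at least one of them whatever the offset is, because $\langle W,Z\rangle+b\le\langle W,-Z\rangle+b$.

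**Definition 1.** *Let $q\ge1$, $F\ge Q\ge3$ and $0<\rho\le1$. A $(k,r)$-trap with parameters $(q,Q,F,\rho)$ consists of*

- *target matrices $W_s$ of rank at most $k$, indexed by $s\in[Q]^q$;*
- *a nonempty list of at most $F$ tests, called guards;*
- *tests $\pi_{\ell,j,i}$, called probes, where $j\in[q]$, $i\in[Q]$, and $\ell$ ranges over a finite nonempty set $\Lambda$ of positions.*

*They must satisfy two conditions.*

*(T1) Each $W_s$ passes all guards, and all probes $\pi_{\ell,j,i}$ with $i\ne s_j$.*

*(T2) If $rank(W)\le r$ and $W$ passes all guards, then at least $\rho|\Lambda|$ positions $\ell$ have the following property: for every $j\in[q]$, the matrix $W$ fails $\pi_{\ell,j,i}$ for some $i$.*

A learner that respects the guards must fail some probes. The failures are harmless only when it has guessed the digits of $s$, and the next claim shows that it cannot guess them reliably.

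**Claim 1.** *If a $(k,r)$-trap exists and $N\ge qF\ln Q$, then*

$$\mathcal E_N(k,r)\ge\frac{\rho q\ln(Q-1)}{16N}.$$

**Proof:** Put $p=\ln(Q-1)/(2N)$. Then $qp\le1/(2F)$, so $q(Q-1)p\le1/2$.

Define $D_s$ by drawing a test and then one of its two examples, uniformly. Each probe $\pi_{\ell,j,i}$ with $i\ne s_j$ is drawn with probability $p/|\Lambda|$, and the other probes are never drawn. The remaining probability is divided equally among the guards, so each guard receives at least $1/(2F)$. By (T1), $D_s$ is rank-$k$ separable. A failed test contributes at least half of its probability to the error.

Choose $s$ uniformly. Condition on the sample, on the indices of the tests that produced it, and on the learner's random choices. This fixes the output $(W,b)$. Let $U_j$ be the set of $i$ such that no probe $\pi_{\ell,j,i}$ was drawn. The likelihood of the observations is constant for $s\in U_1\times\dots\times U_q$ and zero elsewhere, so $s$ is conditionally uniform on this product. Let $J=\{j:|U_j|\ge2\}$. For $j\in J$ and any fixed $i$, the conditional probability of $i\ne s_j$ is at least $1/2$.

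If $W$ passes all guards, (T2) shows that its conditional expected error is at least

$$\rho|\Lambda|\cdot|J|\cdot\frac12\cdot\frac{p}{2|\Lambda|}=\frac{\rho p|J|}{4}.$$

If $W$ fails a guard, its error is at least $1/(4F)\ge qp/2$, so the same bound holds.

It remains to estimate $|J|$. Fix $s$ and $j$, and let $Y=|U_j|-1$. Since $p\le1/2$,

$$\mu=\mathbb EY=(Q-1)(1-p)^N\ge(Q-1)e^{-2pN}=1.$$

Two given values other than $s_j$ are both unseen with probability $(1-2p)^N\le(1-p)^{2N}$, so $\mathbb EY^2\le\mu+\mu^2$. By the Cauchy–Schwarz inequality, $\Pr(Y\ge1)\ge\mu^2/(\mu+\mu^2)\ge1/2$. Thus $\mathbb E|J|\ge q/2$, and the expected error, averaged over $s$, is at least $\rho pq/8$. □

## 4. A trap for rank-deficient separators

We need $\rho q$ to be of order $km$. We also need few guards, so that $Q$ can be a fixed power of $N$. In particular, we cannot afford a guard for each of the $Q^q$ targets.

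### 4.1. Controlling many digits with one product

Fix $q\ge1$, $Q\ge3$ and a threshold $\tau\ge1$. Put $\Gamma=4^q\tau$ and $R_0=1$, and define

$$K_j=16\Gamma R_{j-1}^2,\qquad R_j=R_{j-1}K_j^Q\qquad(j=1,\dots,q).$$

We encode $s\in[Q]^q$ by the numbers

$$x_j(s)=K_1^{s_1}\cdots K_j^{s_j}\in[1,R_j],\qquad y_j(s)=1/x_j(s).$$

Now let $x_1,y_1,\dots,x_q,y_q$ be real variables, and set $x_0=y_0=1$. For each $j$, writing $K=K_j$ and $R=R_{j-1}$, impose

$$x_j\ge K,\qquad y_j\ge K^{-Q}/R,\tag{2}$$

$$K^{-i-1}x_j+RK^iy_j\ge1\qquad(1\le i<Q),\tag{3}$$

$$x_{j-1}\le K^{-i}x_j+R^2K^{i-1}y_j\qquad(1\le i\le Q),\tag{4}$$

$$y_{j-1}\le K^iy_j+K^{-i-1}x_j\qquad(1\le i\le Q).\tag{5}$$

In total these are at most $4qQ$ affine inequalities. With the same abbreviations, define the affine functions

$$\varphi_{j,i}=K^{-i-1}x_j+RK^{i-1}y_j-\tfrac12\qquad(i\in[Q]).$$

**Claim 2.**

*(a) The encoding of $s$ satisfies (2)–(5), and it has $\varphi_{j,i}>0$ whenever $i\ne s_j$.*

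*(b) If a solution of (2)–(5) has $x_qy_q\le\tau$, then for every $j$ there is an $i$ with $\varphi_{j,i}<0$.*

*(c) Every solution of (2)–(5) has $x_qy_q\ge4^{-q}$.*

**Proof:** (a) The encoding has $x_j=K^{s_j}x_{j-1}$ and $y_j=K^{-s_j}y_{j-1}$, with $1\le x_{j-1}\le R$ and $1/R\le y_{j-1}\le1$. This gives (2). In each of (3)–(5), one of the two positive summands suffices:

- in (3), the first if $s_j>i$ and the second if $s_j\le i$;
- in (4), the first if $s_j\ge i$ and the second if $s_j<i$;
- in (5), the first if $s_j\le i$ and the second if $s_j>i$.

Likewise, the first term of $\varphi_{j,i}$ is at least $1$ if $s_j>i$, and the second is at least $1$ if $s_j<i$.

(b) All variables are positive by (2). Suppose that $x_jy_j\le\Gamma$ for some $j\ge1$. Let $i$ be the largest element of $[Q]$ with $x_j\ge K^i/2$, which exists by (2). Put $\xi=K^{-i}x_j$ and $\eta=K^iy_j$.

We have $\xi\ge1/2$. We also have $\eta\ge1/(2R)$, by (2) if $i=Q$, and by (3) and the maximality of $i$ otherwise. Since $\xi\eta\le\Gamma$, it follows that $\xi\le2R\Gamma$ and $\eta\le2\Gamma$. Therefore

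$$\varphi_{j,i}=\frac{\xi+R\eta}{K}-\frac12\le\frac{4R\Gamma}{16\Gamma R^2}-\frac12<0.$$

Moreover, (4) and (5) give

$$x_{j-1}\le\xi+\frac{R^2\eta}{K}\le\xi+\frac18\le2\xi,\qquad y_{j-1}\le\eta+\frac{\xi}{K}\le\eta+\frac1{8R}\le2\eta.$$

Hence $x_{j-1}y_{j-1}\le4x_jy_j$. Starting from $x_qy_q\le\tau$, downward induction gives $x_jy_j\le4^{q-j}x_qy_q\le\Gamma$ for all $j\ge0$. The argument above therefore applies to every $j\ge1$.

(c) If $x_qy_q\le\tau$, the case $j=0$ of the last bound reads $1\le4^qx_qy_q$. Otherwise $x_qy_q>\tau\ge1$. □

### 4.2. Large products force full rank

The product $x_qy_q$ will appear as a ratio of entries in a Hankel matrix. For a positive sequence $M_0,M_1,\dots$ write

$$\lambda_\ell=M_{\ell-1}M_{\ell+1}/M_\ell^2.$$

**Claim 3.** *Let $1\le A\le B$, $0<\delta\le1$ and $\tau\ge B!\,\delta^{-B^2}$. Let $M_0,\dots,M_{A+B-2}$ be positive. Assume that $\lambda_\ell\ge\delta$ for all $1\le\ell\le A+B-3$, and that $\lambda_\ell>\tau$ for at least $A-1$ odd values of $\ell$ in this range. Then the matrix $(M_{u+v})_{0\le u<A,\ 0\le v<B}$ has rank $A$.*

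**Proof:** The case $A=1$ is clear. Otherwise let $\ell_1<\dots<\ell_{A-1}$ be odd values with $\lambda_{\ell_i}>\tau$. The sequence $\ell_i-i$ is nonnegative and strictly increasing, and its last term is at most $B-2$. For $i<A$ put

$$u_i=\max\{i-1,\ \ell_i-i-(B-A)\},\qquad v_i=\min\{\ell_i-i,\ i-1+(B-A)\}.$$

Both sequences are nonnegative and strictly increasing. They satisfy $u_i+v_i+1=\ell_i$, $u_{A-1}\le A-2$ and $v_{A-1}\le B-2$. Set $u_A=A-1$ and $v_A=B-1$, and consider the square submatrix $G_{ij}=M_{u_i+v_j}$.

For $i'>i$ and $j>i$, telescoping gives

$$\frac{G_{ii}G_{i'j}}{G_{ij}G_{i'i}}=\prod_{u_i\le u<u_{i'}}\ \prod_{v_i\le v<v_j}\lambda_{u+v+1}>\tau\delta^{B^2}\ge A!,\tag{6}$$

since one of the factors is $\lambda_{\ell_i}$.

Let $\sigma$ be a permutation other than the identity, and let $i$ be the first index that it moves. Then $j=\sigma(i)$ and $i'=\sigma^{-1}(i)$ both exceed $i$. By (6), exchanging the values of $\sigma$ at $i$ and $i'$ multiplies $\prod_hG_{h,\sigma(h)}$ by more than $A!$. Repeating this step leads to the identity. So in the expansion of $\det G$, the diagonal term is more than $A!$ times the absolute value of any other term, and $\det G>0$. □

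### 4.3. The construction

We place copies of the encoding at many positions in one matrix of rank $k$. Claim 3 will show that a rank-deficient matrix has a small product at many of these positions, and Claim 2 will turn each small product into $q$ failed probes.

**Proposition 1.** *For all $1\le k\le r<n\le m$ and $Q\ge3$, there is a $(k,r)$-trap with*

$$q\le km,\qquad F=34m^2Q,\qquad \rho q\ge2^{-15}\,\frac{k(m-r+k)^2}{m}.$$

**Proof:** We may assume that $n=r+1$. Indeed, a trap on the first $r+1$ rows can be padded with zero rows, and deleting rows of $W$ does not increase its rank.

*Layout.* Put

$$g=m-n,\quad L=\lceil n/k\rceil,\quad\kappa=\lfloor n/L\rfloor,\quad z=\min\{L,\lfloor g/(4k)\rfloor\},\quad w=\lfloor g/8\rfloor.$$

Then $2\le L\le\min\{n,2n/k\}$ and $k/4\le\kappa\le k$.

Divide the rows into $\kappa$ groups of size $L$, followed by one smaller group if $L$ does not divide $n$. In that case $\kappa<n/L\le k$, so there are always at most $k$ groups. Let $L_a$ be the size of group $a$, and name its rows $(a,u)$ for $0\le u<L_a$.

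Give group $a$ its own $L_a+2z$ columns, named $(a,v)$ for $0\le v<L_a+2z$. Reserve $4w$ further columns, named $[\beta,h]$ for $\beta\in\{0,1,2,3\}$ and $h\in[w]$. This uses at most $n+2zk+4w\le m$ columns.

A *slot* is either a pair $(a,a')$ with $1\le a<a'\le\kappa$, or a pair $[a,h]$ with $a\in[\kappa]$ and $h\in[w]$. The number of slots is $P=\kappa(\kappa-1)/2+\kappa w\le km$. Set

$$q=1+\lfloor P/2\rfloor\le km,\qquad\tau=m!\,4^{qm^2},$$

and use the encoding of Sec. 4.1 with these values. Assign the $2(q-1)$ variables $x_j,y_j$ with $j<q$ to distinct slots.

*Targets.* Fix $s$ and put $t=x_q(s)\ge1$. Let $\nu_s$ map each slot to the value of its variable in the encoding of $s$, and map unused slots to $0$. Row $(a,u)$ of $W_s$ has the entries

$$\begin{array}{ll}
t^{u+v}&\text{in column }(a,v),\\
t^{u+v}\,\nu_s(a,a')&\text{in column }(a',v),\text{ if }a<a'\le\kappa,\\
t^{u+\beta L}\,\nu_s[a,h]&\text{in column }[\beta,h],\text{ if }a\le\kappa,
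\end{array}$$

and zeros elsewhere. Row $(a,u)$ is $t^u$ times row $(a,0)$, so $rank(W_s)\le k$.

*Readings.* Let $\ell^*=2(L+z)-3$, and note that $1\le\ell^*<4L$. For $0\le\ell\le\ell^*+1$, fix an entry in a row $(1,u)$ and a column $(1,v)$ with $u+v=\ell$. Denote this entry of a general matrix $W$ by $M_\ell$. On $W_s$ it equals $t^\ell$.

For each $1\le\ell\le\ell^*$ and each of the $2q$ variables, fix an entry that on every target equals $t^\ell$ times the value of that variable:

- for $x_q$ and $y_q$, take $M_{\ell+1}$ and $M_{\ell-1}$;
- for the variable in slot $(a,a')$, take row $(a,u)$ and column $(a',v)$ with $u+v=\ell$;
- for the variable in slot $[a,h]$, take row $(a,u)$ and column $[\beta,h]$ with $u+\beta L=\ell$.

The *reading* of $W$ at $\ell$ is the vector of these $2q$ entries divided by $M_\ell$. Every reading of $W_s$ is the encoding of $s$. For a general $W$, the product $x_qy_q$ in the reading at $\ell$ equals $\lambda_\ell$.

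An affine function of the reading at $\ell$, multiplied by $M_\ell$, is a linear functional of $W$. Let the probe $\pi_{\ell,j,i}$ be the functional obtained in this way from $\varphi_{j,i}$. The set of positions is $\Lambda=\{1,3,\dots,\ell^*\}$, which has size $L+z-1\le2L$. Put $\rho=(z+1)/(2L)$.

*Constraints.* Let $T$ be the largest entry of any target. Consider the following conditions on $W$.

1. Every entry has absolute value at most $TM_0$, and $M_\ell\ge M_0$ for $1\le\ell\le\ell^*+1$.
2. The entry in row $(a,u)$ and column $(a',v)$ equals $M_{u+v}$ if $a'=a$, and equals $0$ if $a'<a$.
3. For each $1\le\ell\le\ell^*$, the inequalities (2)–(5) hold for the reading at $\ell$, after multiplying them through by $M_\ell$.

All targets satisfy these conditions. They can be written as homogeneous linear inequalities $f(W)\ge0$, whose number is at most

$$3nm+2nm+4L\cdot4qQ\le5nm+32nmQ<34m^2Q.$$

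Suppose that $W$ satisfies them, with $M_0=1$ and $rank(W)\le r$. Then all $M_\ell$ are positive, and Claim 2(c) gives $\lambda_\ell\ge4^{-q}$ for $1\le\ell\le\ell^*$. We show that

$$\lambda_\ell\le\tau\quad\text{for at least }z+1\text{ positions }\ell\in\Lambda.\tag{7}$$

Assume otherwise. The rows and columns of group $a$ form a Hankel matrix with $A=L_a$ and $B=L_a+2z\le m$. The range $1\le\ell\le A+B-3$ contains $L_a+z-1$ odd values, and at least $L_a-1$ of them have $\lambda_\ell>\tau$. By Claim 3, this block has full row rank. By condition 2, the columns belonging to the groups form a block upper triangular matrix with these diagonal blocks. Hence $rank(W)=n>r$, a contradiction.

By (7) and Claim 2(b), there are at least $z+1\ge\rho|\Lambda|$ positions $\ell$ at which, for every $j$, some probe $\pi_{\ell,j,i}$ is *strictly negative* on $W$.

*Guards.* Tests are strict inequalities, so we relax the constraints slightly. For $\theta>0$, take as guards the functional $M_0$ and the functionals $f+\theta M_0$, one for each inequality $f\ge0$ above. There are at most $34m^2Q$ guards. Condition (T1) follows from $M_0(W_s)=1$ and Claim 2(a).

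Condition (T2) holds for small enough $\theta$. If it did not, there would be a sequence $\theta\to0$ and matrices of rank at most $r$ that pass the corresponding guards but violate the conclusion of (T2). Scale these matrices so that $M_0=1$. Their entries are then bounded by $T+\theta$, so a subsequence converges. The limit has rank at most $r$, has $M_0=1$, and satisfies conditions 1–3. The probes found above are strictly negative at the limit, and hence on all late members of the subsequence. This is a contradiction.

*Counting.* Using $1+\kappa(\kappa-1)/2\ge\kappa(\kappa+1)/4$, together with $\kappa\ge k/4$ and $1+w\ge g/8$, we obtain

$$q\ge\frac{1+P}{2}\ge\frac{\kappa(\kappa+1+w)}{8}\ge\frac{k(k+g)}{256}.$$

If $z<L$, then $z+1\ge\max\{1,g/(4k)\}\ge(k+g)/(5k)$, and $L\le2m/k$ gives $\rho\ge(k+g)/(20m)$. If $z=L$, the same bound holds because $\rho\ge1/2$ and $k+g\le m$. Finally, $k+g=m-r+k-1\ge(m-r+k)/2$. Multiplying these estimates gives

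$$\rho q\ge\frac{k(m-r+k)^2}{20480\,m}.\qquad\square$$

### 4.4. Proof of Theorem 2

Take $Q=\lfloor\sqrt{N/(34m^4)}\rfloor$. The assumption $N\ge10^4m^5$ gives $N/m^4\ge10^{16/5}N^{1/5}$, so $Q\ge6N^{1/10}-1$. In particular, $Q\ge3$ and $Q-1\ge N^{1/10}$.

The trap of Proposition 1 satisfies $qF\ln Q\le34m^4Q^2\le N$. By Claim 1,

$$\mathcal E_N(k,r)\ge\frac{2^{-15}}{160}\cdot\frac{k(m-r+k)^2}{m}\cdot\frac{\ln N}{N},$$

which is the lower bound in (1). □

## 5. Relation to support vectors

The ordinary SVM avoids the logarithm because its solution is determined by at most $nm+1$ examples. We show that neither of the two low-rank SVM problems of [13] has such a bound in the hard-margin case.

Consider first the rank-$k$ SVM, with ties broken by a fixed rule that ignores the order of the examples. Call a training example *essential* if removing it changes the output.

**Proposition 2.** *Let $k<n$ and $N\ge10^4m^5$. There is a sample of size $N+1$, separable in rank $k$, on which the rank-$k$ SVM has at least $c\,km\ln N$ essential examples.*

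**Proof:** The proof of Theorem 2 provides a distribution on which this learner has expected error at least $c\,km\ln N/N$. Draw $N+1$ examples from it. By symmetry, the expected number of examples that are mislabeled by the classifier trained on the other $N$ is at least $c\,km\ln N$. Each such example is essential, because the classifier trained on the whole sample labels it correctly. □

The second problem, the low-rank selection SVM, seeks a separator of minimum rank. Subsets of bounded size may reveal nothing about its optimal value.

**Proposition 3.** *Let $2\le n\le m$ and $h\ge1$. There is a finite, linearly separable data set in which every $h$ examples have a separator of rank one, while every separator of the whole set has rank $n$.*

**Proof:** Take the examples associated with all the guards and probes of a $(1,n-1)$-trap with $Q>\max\{h,nm+2\}$. Given fewer than $Q$ of these examples, choose for each $j$ a value $s_j$ such that none of them comes from a probe $\pi_{\ell,j,s_j}$. By (T1), the rank-one matrix $W_s$ separates them.

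In particular, every $nm+2$ examples are separable. By Helly's theorem in the space $\mathbb R^{nm+1}$ of pairs $(W,b)$, the whole set is separable. By (T2), every matrix of rank less than $n$ fails some test, and so mislabels an example. □

## 6. Conclusions

We determined the worst-case error of learning low-rank separators with low-rank outputs. The logarithm in the VC bound cannot be removed by a better algorithm or by any relaxation short of dropping the rank constraint. When $r-k\le0.99m$ and $N\ge10^4m^5$, every rank-$r$ learner with $k\le r<n$ has a rank-$k$ separable distribution on which its expected error is $\Omega((k/n)\log N)$ times that of the ordinary SVM.

These are distribution-free statements about large samples. The ratio above exceeds one only when $\log N$ is a large multiple of $n/k$. The hard distributions depend on $N$ and have extremely small margins. The results are therefore compatible with the gains observed in [13] at practical sample sizes.

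Two questions remain. For nearly square matrices with $r-k=(1-o(1))m$, Theorem 2 determines the dependence on $N$ but not the dependence on the dimensions. For $r=n$, we do not know whether a learner that returns a hyperplane can attain the error $O(km/N)$ of nonlinear classifiers.
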